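# Rule Weights as Conditional Probabilities in Cyclic BKBs - Semantics and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosen, Shimony and Santos showed that a normalized Bayesian Knowledge Base (BKB) defines a probability distribution. In their default distribution, however, the weight of a rule need not be the probability of its consequent given its antecedent. We strengthen their theorem, under the same hypothesis. Every finite normalized BKB has a consistent distribution, given by an explicit product, in which the weight is the conditional probability for every rule that passes two tests. The rule must lie on no *live cycle* (a cycle of rules with jointly satisfiable antecedents), and it must be normalized in every context where it applies. Neither groundedness nor completeness is required, and neither test can be dropped.

For consequent-complete rule sets, the product over all rules sums to 1 for all normalized weights exactly when there is no live cycle. We also show that testing the earlier sufficient conditions for conditional semantics is coNP-complete, which answers a question of the same authors, and that deciding consistency is DP-complete.

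## 1 Introduction

An expert who states a probabilistic rule usually means its weight as a conditional probability. A Bayes network guarantees this reading, at the price of complete tables and an acyclic graph. Bayesian Knowledge Bases (BKBs) [10] give up both requirements: rules may be missing, and the direction of a dependency may change with the context.

The semantics of BKBs is due to Rosen, Shimony and Santos [9]. Their main theorem (Theorem 1 there) says that the weights of the inferences of a normalized BKB determine a probability distribution, up to the way mass is spread over variables that cannot be derived. Their *default* distribution spreads that mass uniformly. As they observe, it can then contradict the rules. They recover the conditional reading under completeness assumptions (their Theorems 5 and 6), and leave open the complexity of testing the assumptions of Theorem 6. Santos, Santos and Shimony [11] later obtained the conditional reading from a stability condition on inferences.

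We show that the undetermined mass can be placed so that the conditional reading holds, with no assumption on the BKB as a whole beyond normalization. Only two kinds of rules are exempt: those on a cycle whose antecedents can all hold together, and those that violate normalization in some context that no inference reaches. Our Theorem 1 gives a product formula for each suitable set $A$ of rules to be enforced. The theorem of [9] is the case $A=\emptyset$.

Several related models permit cycles. Contingent Bayesian networks [6] have a complete decision tree for each variable, and define a distribution, in the finite case, when no consistent cycle occurs among the tests made by these trees. Our condition concerns only rules whose antecedents hold, and it allows contexts in which no variable can be sampled first (Example 1). Baier et al. [1] treat the tables of a cyclic network as linear constraints on a distribution. The constraints we satisfy are the analogous ones for rules.

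Our proof borrows from the study of deterministic feedback. Lemma 1 is a version, for rules, of Richard's theorem that two fixed points of a conjunctive Boolean network force a subnetwork that is a positive cycle [8]. Wang, Chen and Wang [12] give a related cycle criterion for *process functions*. From the theory of process functions [2, 3, 5] we take the use of unique fixed points to prove normalization, the comparison of pairs of states, and the device of freezing one variable. These results do not apply directly, since a BKB may contain live cycles and its rules need not describe a table for each variable. We handle this by combining derived and enforced rules in one signed mixture of deterministic systems.

Section 2 fixes notation, and Section 3 presents the main theorem. Section 4 shows that its conditions are needed and gives the complexity results. Section 5 treats inference, and Section 6 lists open problems. The full proof of the main theorem is in the appendix.

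## 2 Background

We use the rule form of the definitions in [9]. Let $\mathcal X$ be a finite set of variables, where $X$ has a finite domain $D(X)$ of size $d_X\ge2$. A *state* is a set of assignments $X=x$ with at most one for each variable. Its *span* is the set of variables it assigns, and it is *complete* if its span is $\mathcal X$. We write $S_X$ for the value of $X$ in $S$. States are *compatible* if their union is a state. For a function $P$ on complete states and a state $B$, $P(B)$ is the sum of $P$ over the complete states containing $B$.

**Definition 1** A *rule* $R$ consists of a state $\mathrm{ant}(R)$, an assignment $\mathrm{cons}(R)$ of a value $\mathrm{val}(R)$ to a variable $\mathrm{var}(R)$, and a weight $w(R)\in[0,1]$. A *BKB* is a finite set $K$ of rules that is *mutually exclusive*: distinct rules with the same consequent have incompatible antecedents.

We assume that no antecedent mentions the variable of its own rule. A rule violating this occurs in no inference, so deleting it does not affect the semantics of [9].

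**Definition 2** An *inference* is a set $I$ of rules with distinct variables that can be ordered so that each antecedent consists of consequents of earlier rules. Its state $st(I)$ is the set of its consequents, and $w(I)=\prod_{R\in I}w(R)$. It is *complete* if $st(I)$ is, and *maximal* if no inference properly contains it. A rule is *grounded* if it belongs to an inference.

For a state $S$, let $cl(S)$ be the least $C\subseteq S$ such that $\mathrm{ant}(R)\subseteq C$ and $\mathrm{cons}(R)\in S$ imply $\mathrm{cons}(R)\in C$. Put

$$\mathrm{MRI}(S)=\{R:\ \mathrm{ant}(R)\subseteq cl(S),\ \mathrm{cons}(R)\in S\}.$$

By mutual exclusion, this is an inference with state $cl(S)$. By induction along $I$, it contains every inference $I$ with $st(I)\subseteq S$. The sets $C_D(I)=\{S\text{ complete}:\mathrm{MRI}(S)=I\}$ partition the complete states.

**Definition 3** A *bundle* for $X$ is a set $T$ of rules with variable $X$ and compatible antecedents. Let $W(T)$ be the sum of its weights. The bundle is *normalized* if $W(T)\le1$, with equality when $|T|=d_X$. For an inference $I$ that does not assign $X$, let $mcs(I,X)$ be the bundle of all rules for $X$ with antecedent contained in $st(I)$. The BKB is *normalized* if all the bundles $mcs(I,X)$ are.

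The rules in a bundle have distinct values, again by mutual exclusion.

**Definition 4** A function $f$ from complete states to $[0,1]$ is *consistent* with $K$ if, for every inference $I$,

$$\sum_{S\in C_D(I)}f(S)=w_D(I):=w(I)\prod_{X\notin \mathrm{span}(st(I))}\bigl(1-W(mcs(I,X))\bigr).$$

The *default distribution* is the consistent function that is constant on each $C_D(I)$.

A *block* $B\Rightarrow X$ is a set of $d_X$ rules with antecedent $B$, one for each value of $X$ (a complete consequent-variant set in [9]). A BKB is *consequent-complete* if every rule belongs to a block. Mutual exclusion implies that a bundle which meets a block is contained in it.

## 3 Semantics of BKBs

**Definition 5** A distribution $P$ *realizes* a rule $R$ if

$$P(\mathrm{ant}(R)\cup\{\mathrm{cons}(R)\})=w(R)\,P(\mathrm{ant}(R)).$$

**Example 1** Take binary variables $C_i,X_i$ for $i=1,2,3$, with indices modulo 3. The blocks $\emptyset\Rightarrow C_i$ and $\{C_i=0\}\Rightarrow X_i$ have weights $1/2$. Add the blocks

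$$\{C_i=1,\ X_{i+1}=0,\ X_{i+2}=1\}\Rightarrow X_i,$$

where the rule $R_i$ for $X_i=1$ has weight $0.9$ and the other rule has weight $0.1$. This is the pattern of Example 1 in [8] and of the three-party process in [3], with switches added to make every rule grounded.

Under the default distribution, the four values of $(C_2,C_3)$ are equally likely given $\mathrm{ant}(R_1)$. That antecedent is derivable only for $(0,0)$, and in the other three cases $X_1$ is uniform. Thus $X_1=1$ has conditional probability $0.6$ instead of $0.9$.

Adding rules cannot make all maximal inferences complete. In the context $C_1=C_2=C_3=1$, some $X_i$ would have to be derived first, by a rule that violates mutual exclusion with the block of $R_i$.

The example has cycles, but the antecedents of $R_1,R_2,R_3$ are pairwise incompatible. This turns out to be what matters.

**Definition 6** A *live cycle* is a cyclic sequence of rules with distinct variables and compatible antecedents, in which the variable of each rule is mentioned in the antecedent of the next.

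The values of the consequents play no role in this definition.

**Definition 7** A rule is *strongly normalized* if every bundle containing it is normalized. A set $A\subseteq K$ is *admissible* if its rules are strongly normalized and no live cycle lies entirely in $A$.

Strong normalization is a per-rule condition in the spirit of the local normalization of [10]. A rule in a block satisfies it exactly when the weights of the block sum to 1.

We now let the rules of $A$ act whenever their antecedents are true. The other rules act only when their antecedents are derivable.

**Definition 8** For $A\subseteq K$ and a complete state $S$, the *triggered* bundle for $X$ is

$$T_X(S)=\{R:\mathrm{var}(R)=X,\ \mathrm{ant}(R)\subseteq cl(S)\}\ \cup\ \{R\in A:\mathrm{var}(R)=X,\ \mathrm{ant}(R)\subseteq S\}.$$

For a bundle $T$, let $q_X(x\mid T)=w(R)$ if some $R\in T$ has value $x$. Otherwise let $q_X(x\mid T)=(1-W(T))/(d_X-|T|)$. Define

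$$P^A(S)=\prod_{X\in\mathcal X}q_X\bigl(S_X\mid T_X(S)\bigr).\tag{1}$$

Formula (1) has no normalizing constant, and its factors may depend on one another cyclically.

**Theorem 1** *Let $K$ be a normalized BKB and $A\subseteq K$ an admissible set.*

*(a) $P^A$ is a probability distribution consistent with $K$, and $P^A(st(I))=w(I)$ for every inference $I$.*

*(b) $P^A$ realizes every $R\in A$ that lies on no live cycle of $K$. More generally, let $R\in A$, and let $B\supseteq\mathrm{ant}(R)$ be a state not assigning $\mathrm{var}(R)$. If the auxiliary rule $B\to\mathrm{cons}(R)$ forms no live cycle with rules of $K$, then*

$$P^A(B\cup\{\mathrm{cons}(R)\})=w(R)\,P^A(B).$$

*(c) $P^A$ realizes every $R\in A$ that belongs to a block, even if $R$ lies on a live cycle of $K$.*

**Proof:** (outline; the appendix has the details)

1. Give each variable a deterministic policy that selects its value from its triggered bundle. An extra value $\bot$ is allowed.
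2. Every choice of policies has exactly one solution. Two solutions would produce a live cycle in $A$.
3. Formula (1) is a signed mixture of these solutions, of total mass 1. Normalization makes (1) nonnegative and removes the states containing $\bot$.
4. In cases (b) and (c), the truth of the conditioning event does not depend on the policy of $\mathrm{var}(R)$. □

The general form of (b) is a local Markov property. For a Bayes network, it says that a variable is independent of its non-descendants given its parents.

**Corollary 1** ([9], Theorem 1 and Corollary 1) *If $K$ is normalized, then $P^\emptyset$ is the default distribution. Every consistent $f$ is a probability distribution with $f(st(I))=w(I)$ for all inferences $I$.*

**Proof:** For $A=\emptyset$, each factor of (1) is determined by $\mathrm{MRI}(S)$, so $P^\emptyset$ is constant on each $C_D(I)$. A consistent $f$ gives these sets the same masses as $P^\emptyset$. The event $st(I)$ is the union of the sets $C_D(J)$ with $J\supseteq I$. □

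**Corollary 2** *Every normalized BKB has a consistent distribution that simultaneously realizes all strongly normalized rules lying on no live cycle.*

**Proof:** The set of these rules is admissible. Apply (a) and (b). □

**Corollary 3** *Let $K$ be consequent-complete, with the weights of each block summing to 1. For every $A\subseteq K$ containing no live cycle, $P^A$ is a consistent distribution that realizes all of $A$.*

**Proof:** Every bundle lies in a block, so $K$ is normalized and $A$ is admissible. Apply (a) and (c). □

In Example 1 we may take $A=K$, and all rules are realized. In general, if all weights are positive and every bundle with $|T|<d_X$ has $W(T)<1$, then every factor of (1) is positive. All the conditional probabilities in Theorem 1 are then defined.

## 4 BKB Characteristics and Complexity Results

We first show that the two exceptions in Corollary 2 are needed, starting with strong normalization.

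**Example 2** Take binary variables $C,Y,Z,X$, the block $\emptyset\Rightarrow C$ with weights $1/2$, and the rules

$$C{=}1\xrightarrow{1}Y{=}1,\quad C{=}0\xrightarrow{0}Y{=}0,\quad C{=}0\xrightarrow{1}Z{=}1,\quad C{=}1\xrightarrow{0}Z{=}0,$$
$$Y{=}1\xrightarrow{2/3}X{=}1,\qquad Z{=}1\xrightarrow{2/3}X{=}0.$$

There are no cycles, and all rules are grounded. The BKB is normalized, since no inference contains both $Y=1$ and $Z=1$. Realizing the first four displayed rules forces $Y=Z=1$ with probability 1. The last two would then give $P(X=0)=P(X=1)=2/3$. So no distribution realizes all the rules.

For live cycles there is an exact characterization. A weighting of a consequent-complete rule set is *proper* if each block sums to 1. The rule set has *antecedent-cover* if, for every variable $X$ and complete state $S$, some block $B\Rightarrow X$ has $B\subseteq S$. This block is then unique.

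We will use the following fact. In a consequent-complete BKB, $\mathrm{MRI}(S)$ is maximal for every complete $S$. Indeed, if a rule for $X$ extended it, the member of that rule's block with value $S_X$ would already belong to $\mathrm{MRI}(S)$.

**Theorem 2** *Let $G$ be a consequent-complete, mutually exclusive set of unweighted rules. The following are equivalent:*

*(i) $G$ has no live cycle.*

*(ii) For every proper weighting, formula (1) with $A=G$ sums to 1.*

*If $G$ has antecedent-cover, they are also equivalent to each of the following:*

*(iii) For every proper weighting, some distribution realizes all the rules.*

*(iv) All maximal inferences are complete.*

**Proof:** Corollary 3 shows that (i) implies (ii) and (iii). Write $Q$ for formula (1) with $A=G$.

*(ii) implies (i).* Suppose there is a live cycle, and take a shortest one. Let its variables be $X_1,\dots,X_k$ and its antecedents $B_1,\dots,B_k$, with indices modulo $k$. By minimality, $B_{i+1}$ mentions $X_i$ and no other variable of the cycle. Let $b_i$ be the value it gives to $X_i$. Let $h_i$ equal $1/2$ at $b_i$, $-1/2$ at one other value, and 0 elsewhere.

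Give the rule $B_i\to X_i=x$ the weight $(1+h_i(x))/d_{X_i}$, and make all other blocks uniform. With $S$ uniformly distributed,

$$\sum_S Q(S)=\mathbb E\prod_{i=1}^k\bigl(1+\mathbf 1[B_i\subseteq S]\,h_i(S_{X_i})\bigr).$$

Expand the product over subsets $F\subseteq\{1,\dots,k\}$. If $F$ is nonempty and proper, there is $i\in F$ with $i+1\notin F$. Then $X_i$ occurs in that term only through $h_i$, so the term has mean 0. The full term has mean $2^{-k}\Pr(\bigcup_iB_i\subseteq S)>0$. Hence the sum exceeds 1.

*(iii) implies (i).* We use a counting form of the principle that multiple fixed points under one intervention imply none under another [2]. Suppose a complete state $S$ contains the antecedents of a live cycle. Obtain $S'$ by changing the values of exactly the variables of the cycle. For each changed variable, different blocks apply at $S$ and at $S'$. Hence some proper weighting with values in $\{0,1\}$ has $Q(S)=Q(S')=1$.

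The average of $\sum Q$ over all proper $\{0,1\}$-weightings is 1, because each complete state has $Q=1$ for a fraction $\prod_X d_X^{-1}$ of them. The sum is a nonnegative integer and is at least 2 for one weighting, so it is 0 for another. Under the latter, every complete state contains the antecedent and consequent of a rule of weight 0. A distribution realizing all the rules would give every state probability 0.

*(i) is equivalent to (iv).* For a complete $S$, let $G_S$ be the set of rules whose antecedent and consequent lie in $S$. It has exactly one rule for each variable.

Under (i), each $G_S$ can be topologically ordered, so it is a complete inference. Every inference is contained in some $G_S$, which gives (iv).

Under (iv), $\mathrm{MRI}(S)$ is complete, so it equals $G_S$. If $S$ contained the antecedents of a live cycle, we could replace each rule of the cycle by the member of its block in $G_S$. This would give a cycle inside an inference, which is impossible. □

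By compactness, the set of weightings whose rules can all be realized is closed. So when (iii) fails, it also fails for a strictly positive weighting.

Theorem 6 of [9] assumes that the BKB is normalized, consequent-complete and grounded, and that all its maximal inferences are complete. The complexity of testing this was left open there. Our reduction resembles the one for conditional acyclicity of preference networks [4].

**Theorem 3** *Testing the conditions of Theorem 6 of [9] is coNP-complete. It remains coNP-hard for normalized, grounded, consequent-complete BKBs with antecedent-cover, binary variables, and antecedents of size at most 2. On the same class, deciding whether there is a live cycle is NP-complete.*

**Proof:** Consequent-completeness can be checked in polynomial time. A violation of normalization, or an incomplete maximal inference, has a short certificate. Groundedness follows from the other conditions. To see this, given $R$, take a complete $S$ containing its antecedent and consequent. Then $\mathrm{MRI}(S)$ is maximal, hence complete, and it contains $R$ by mutual exclusion. So the problem is in coNP. Existence of a live cycle is clearly in NP.

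For hardness, let $\varphi$ be a 3-CNF formula with clauses $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$, $1\le j\le m$, where literals may repeat. Without changing satisfiability, assume that it includes the clauses $u\vee u\vee u$ and $u'\vee u'\vee u'$ for two fresh variables. Introduce binary variables $L_{j1},L_{j2},L_{j3},M_j,Y_j$, with $Y_0=Y_m$. Use the following blocks, with all weights $1/2$:

- $\emptyset\Rightarrow V$ for each propositional variable $V$;
- $\{\neg\ell_{jk}\}\Rightarrow L_{jk}$, and $\{\ell_{jk},\,Y_{j-1}=y\}\Rightarrow L_{jk}$ for $y=0,1$;
- $B\Rightarrow M_j$ for each of the four assignments $B$ to $L_{j2},L_{j3}$;
- $B\Rightarrow Y_j$ for each of the four assignments $B$ to $L_{j1},M_j$.

The antecedents of the blocks of each variable partition the complete states. So the BKB is mutually exclusive, normalized and consequent-complete, and it has antecedent-cover.

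Among the blocks that apply at a complete state $S$, there is a dependency path from $Y_{j-1}$ to $Y_j$ through the variables of clause $j$ exactly when $S$ satisfies that clause. A cycle must pass through all the clauses. Thus these blocks contain a cycle exactly when $S$ satisfies $\varphi$, and a live cycle exists exactly when $\varphi$ is satisfiable.

Each rule mentions at most one propositional variable. Its antecedent and consequent therefore extend to a complete $S$ that falsifies $u$ or $u'$. Then $G_S$ is an inference, so the rule is grounded. By Theorem 2, the conditions hold exactly when $\varphi$ is unsatisfiable. □

As in [9], call a BKB *consistent* if it is normalized and all its rules are grounded. That paper shows that deciding this is NP-hard. The exact class is DP, the class of intersections of an NP language with a coNP language.

**Theorem 4** *Deciding consistency is DP-complete, even for binary variables with acyclic dependencies.*

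**Proof:** Groundedness of all rules is in NP, and normalization is in coNP. For hardness, we reduce from the DP-complete problem of deciding whether a CNF formula $\varphi$ is satisfiable and a CNF formula $\psi$ is not [7]. Assume that the formulas have disjoint variables, and that each clause is nonempty and has distinct variables. Let $\psi'$ be $\psi$ with a fresh literal $z$ added to every clause.

Give each propositional variable a uniform block with empty antecedent. For each clause $c=\ell_1\vee\dots\vee\ell_k$ of $\varphi$ or $\psi'$, add the rules

$$\{\neg\ell_1,\dots,\neg\ell_{i-1},\ell_i\}\xrightarrow{1/2}C_c=1\qquad(1\le i\le k).$$

Finally, add

$$\{C_c=1:c\in\varphi\}\xrightarrow{1/2}F=1,\qquad \{C_c=1:c\in\psi'\}\xrightarrow{2/3}H=1,\qquad \{\neg z\}\xrightarrow{2/3}H=0.$$

The rule for $F$ is grounded exactly when $\varphi$ is satisfiable, and all other rules are grounded. The only bundle that is not normalized consists of the two rules for $H$. Some inference contains both of their antecedents exactly when $\psi'\wedge\neg z$ is satisfiable, that is, when $\psi$ is. □

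## 5 Approximate Inference in BKBs

Given $A$ and $S$, forward chaining computes $cl(S)$, and hence $P^A(S)$, in polynomial time. A sampler for the default distribution, such as the one proposed in [9], can therefore be reweighted.

**Proposition 1** *Let $K$ be normalized, $A$ admissible, and $E$ a state with $P^A(E)>0$. Let $(S_i,v_i)$ be independent, identically distributed samples with $S_i\supseteq E$ complete and $v_i\ge0$. Suppose that $\mathbb E[v_i\mathbf 1[S_i=S]]=P^\emptyset(S)$ for all complete $S\supseteq E$. Put $v_i'=v_iP^A(S_i)/P^\emptyset(S_i)$, or 0 if the denominator vanishes. Then, for every state $B$, almost surely*

$$\frac{\sum_{i\le n}v_i'\,\mathbf 1[B\subseteq S_i]}{\sum_{i\le n}v_i'}\longrightarrow P^A(B\mid E).$$

**Proof:** The two distributions give the same mass to each $C_D(I)$, and $P^\emptyset$ is constant there. So $P^A(S)>0$ implies $P^\emptyset(S)>0$. It follows that $\mathbb E[v_i'\mathbf 1[S_i=S]]=P^A(S)$ for $S\supseteq E$. Apply the strong law of large numbers to the numerator and the denominator. □

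When $K$ itself is admissible, the factor of $X$ in $P^K$ depends only on $X$ and the variables mentioned by its rules. Ordinary variable elimination then computes exact marginals.

## 6 Discussion

The weights of the inferences leave part of the distribution of a BKB undetermined. Theorem 1 uses that freedom to give rules their conditional meaning while keeping the probability of every inference unchanged. The conditions apply rule by rule, so a live cycle in one part of a knowledge base does not spoil the meaning of rules elsewhere.

Finding the set of rules in Corollary 2 is NP-hard, by Theorem 3, but any admissible set may be used. For a polynomial-time test, draw an arc from $R$ to $R'$ when $\mathrm{ant}(R')$ mentions $\mathrm{var}(R)$ and the two antecedents are compatible. The rules that lie on no cycle of this graph and belong to blocks summing to 1 form an admissible set. In Example 1 this test accepts every rule.

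Two questions remain. Proposition 1 gives no rate of convergence, and we do not know whether $P^A$ can be sampled in polynomial time in general. Also, Theorem 2 concerns all weightings at once. For particular weights, all the rules on a live cycle may still be realizable, and it would be useful to know when.

## Appendix

**Theorem 1** (restated in brief) *If $K$ is normalized and $A$ is admissible, then $P^A$ is a consistent distribution with $P^A(st(I))=w(I)$, and it satisfies the identities in (b) and (c).*

**Proof:** An *extended state* gives every variable $X$ a value in $D(X)\cup\{\bot\}$, where $\bot$ occurs in no rule. The definitions of $cl$, $\mathrm{MRI}$ and $T_X$ apply unchanged. We repeatedly use one property of $cl$:

(†) If $J$ is a proper subset of $cl(S)$, then some rule has its antecedent in $J$ and its consequent in $S\setminus J$.

Otherwise $J$ would satisfy the closure condition defining $cl(S)$.

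The first lemma is our version of Richard's result [8]. It does not use mutual exclusion, so it applies also to the auxiliary rule in (b).

**Lemma 1** *Let $S,S'$ be extended states that agree outside a nonempty set $U$ of variables. For each $Y\in U$, let $R_Y$ be a rule with variable $Y$. Suppose that its antecedent is contained in $S$ or in $S'$, and mentions a variable of $U\setminus\{Y\}$. Then some of the rules $R_Y$ form a live cycle.*

**Proof:** We use induction on $|U|$. The *parents* of $Y$ are the variables of $U$ mentioned in $\mathrm{ant}(R_Y)$. Let $U'$ be the set of $Y$ with $\mathrm{ant}(R_Y)\not\subseteq S$; their antecedents lie in $S'$. Let $M$ consist of $U'$ and all $Y\in U$ with exactly one parent.

Suppose some $Z\in U$ is a parent of no member of $M$. Change $S'_Z$ to $S_Z$ and delete $Z$ from $U$, which remains nonempty. The antecedents indexed by $U'$ do not mention $Z$, so they still lie in $S'$. Any variable that had $Z$ as a parent has another parent. The induction hypothesis applies.

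Otherwise every variable of $U$ is a parent of a member of $M$, so the parent relation has a cycle within $M$. Let $C$ be the vertex set of a shortest such cycle. It has no chords, so each variable in $C$ is mentioned by exactly one antecedent of a rule $R_Y$ with $Y\in C$.

If one of these antecedents mentions a variable of $U\setminus C$, then its $Y$ has at least two parents. So $Y\in U'$, and the value mentioned is the one in $S'$. Outside $U$, all the antecedents agree with both states. Hence the antecedents are compatible, and the cycle is live. □

Say that $Y$ *separates* $S$ and $S'$ if $S_Y\ne S'_Y$ and one of the following holds:

- $T_Y(S)=T_Y(S')$;
- some rule in $T_Y(S)\cap T_Y(S')$ has value $S_Y$ or $S'_Y$.

**Lemma 2** *Any two distinct extended states are separated by some variable.*

**Proof:** Let $J=cl(S\cap S')$, which is contained in both $cl(S)$ and $cl(S')$. If $J\ne cl(S)$, then (†) gives a rule $R$ with antecedent in $J$ and consequent in $S\setminus J$. The consequent is not in $S'$, since it would then be in $J$. The rule is triggered in both states, so $\mathrm{var}(R)$ separates them. The case $J\ne cl(S')$ is symmetric.

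Now suppose that $cl(S)=cl(S')$, and let $\Delta$ be the set of variables on which the states differ. If no variable separates them, then for each $Y\in\Delta$ some rule $R_Y$ for $Y$ is triggered in exactly one of the states. As the closures are equal, $R_Y\in A$ and its antecedent lies in exactly one of $S,S'$. That antecedent therefore mentions a variable of $\Delta$. Lemma 1 gives a live cycle in $A$, contrary to admissibility. □

A *policy* for $X$ is a map $m$ from the bundles for $X$ to $D(X)\cup\{\bot\}$ such that

$$R\in T\cap T'\ \text{ and }\ m(T)=\mathrm{val}(R)\quad\Longrightarrow\quad m(T')=\mathrm{val}(R).$$

Constant maps are policies. An extended state $S$ *obeys* $m$ at $X$ if $S_X=m(T_X(S))$. By the definitions, a variable at which two states obey the same policy does not separate them.

**Lemma 3** *For every choice of one policy per variable, exactly one extended state obeys all the policies.*

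**Proof:** Uniqueness follows from Lemma 2. For existence, we use induction on the number of nonconstant policies, the case of none being trivial.

Let the policy $m$ of $X$ be nonconstant. For $x\in D(X)\cup\{\bot\}$, let $S^x$ be the solution when $m$ is replaced by the constant $x$, and put $T^x=T_X(S^x)$. For $x\ne\bot$, only $X$ can separate $S^x$ and $S^\bot$. Thus

$$T^x=T^\bot,\quad\text{or some rule with value }x\text{ lies in }T^x\cap T^\bot.\tag{2}$$

Take $x=m(T^\bot)$. If $x=\bot$, then $S^\bot$ obeys $m$. Otherwise either alternative of (2) gives $m(T^x)=x$, so $S^x$ obeys $m$. □

For any $X$ and any fixed policies of the other variables, Lemma 3 now defines the states $S^x$, and (2) holds for them.

**Lemma 4** *Let $R$ and $B$ be as in (b), or let $R$ be as in (c) with $B=\mathrm{ant}(R)$. Put $X=\mathrm{var}(R)$, and fix policies for the other variables. Then, for every $x\in D(X)$, we have $B\subseteq S^x$ if and only if $B\subseteq S^\bot$.*

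**Proof:** *Case (c).* Since $R\in A$, the rule $R$ is triggered exactly in the states containing $B$. This settles the first alternative of (2). In the second, some rule $R'$ for $X$ has its antecedent in both $S^x$ and $S^\bot$. If $B$ lies in either state, then $R'$ and $R$ lie in a common bundle, so $R'$ belongs to the block of $R$. Hence $B=\mathrm{ant}(R')$ lies in both states.

*Case (b).* Put $S=S^\bot$ and $S'=S^x$, and suppose that $B$ lies in exactly one of them. No variable other than $X$ separates these states.

Let $J=cl(S\cap S')$. Then $cl(S)=J$. Otherwise the first paragraph of the proof of Lemma 2 gives a separating variable whose value in $S$ is the value of a rule. That variable is not $X$, because $S_X=\bot$.

Let $\Delta$ be the set of variables on which $S$ and $S'$ differ. Let $N$ be the span of $cl(S')\setminus J$, and put $U=\Delta\cup N$. The span of $J$ is disjoint from $U$. We choose a rule $R_Y$ for each $Y\in U$.

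1. For $Y=X$, take the auxiliary rule $B\to\mathrm{cons}(R)$. Its antecedent lies in exactly one of the states, so it mentions a variable of $\Delta$.

2. For $Y\in N\setminus\{X\}$, take the rule for $Y$ in $\mathrm{MRI}(S')$. Suppose its antecedent lay in $J$. It would then be triggered in both states, and since $Y$ does not separate them, $S_Y=S'_Y$. Its consequent would thus be in $J$, contrary to $Y\in N$. So its antecedent mentions a variable of $N$.

3. For $Y\in\Delta\setminus(N\cup\{X\})$, the two triggered bundles differ, since $Y$ does not separate the states. Take a rule that is triggered in exactly one of them. Its antecedent does not lie in $J$. If it lies in $cl(S')$, it mentions a variable of $N$. If not, it lies in neither closure. Then the rule is in $A$ and its antecedent lies in exactly one of the states, so it mentions a variable of $\Delta$.

Lemma 1 yields a live cycle among these rules. By the hypothesis of (b), the cycle avoids the auxiliary rule. By admissibility, it contains a rule outside $A$, and the antecedent of that rule lies in $cl(S')$.

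The preceding rule on the cycle therefore has its variable in $U\cap\mathrm{span}(cl(S'))=N$, and this variable is not $X$. So that rule was chosen in step 2. It belongs to $\mathrm{MRI}(S')$, and its antecedent also lies in $cl(S')$. Repeating this around the cycle puts the whole cycle inside the inference $\mathrm{MRI}(S')$, which is impossible. □

*The signed mixture.* A *seed* for $X$ is a pair $(r,\sigma)$. Here $r$ is a rule for $X$ or a symbol $*$, and $\sigma$ is a linear order on $D(X)$. Give the seed the mass $w(r)/d_X!$, where

$$w(*)=1-\sum_{\mathrm{var}(R)=X}w(R).$$

This last number may be negative. The masses of the seeds for $X$ sum to 1.

The seed defines a map $m$ on bundles. If $r\in T$, then $m(T)=\mathrm{val}(r)$. Otherwise $m(T)$ is the first value in the order $\sigma$ that is not the value of a rule in $T$, or $\bot$ if there is none. Consequently,

$$\text{for }R\in T:\qquad m(T)=\mathrm{val}(R)\iff r=R.\tag{3}$$

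In particular, $m$ is a policy.

The seeds with $r\notin T$ have total mass $1-W(T)$, divided equally among the orders $\sigma$. So, for $x\in D(X)$, the seeds with $m(T)=x$ have total mass $q_X(x\mid T)$. The seeds with $m(T)=\bot$ have total mass $1-W(T)$ if $|T|=d_X$, and 0 otherwise. Call this number $q_X(\bot\mid T)$, and use it to extend (1) to extended states.

Let $\mu$ be the product of these signed measures over all variables. It is a signed measure of total mass 1 on a finite set. By Lemma 3, each tuple of seeds $(r_X,\sigma_X)_{X\in\mathcal X}$ has a unique solution $\mathbf S$. For a fixed $S$, the event $\mathbf S=S$ imposes one condition on each seed separately. Therefore

$$\mu(\mathbf S=S)=\prod_Xq_X(S_X\mid T_X(S))=P^A(S),\tag{4}$$

and these numbers sum to 1 over the extended states.

*Proof of (a).* Fix an extended state $S$ and a variable $X$, and put $T=T_X(S)$. If $S_X$ is the value of a rule in $T$, the factor of $X$ is a weight, hence nonnegative. If not, then $cl(S)$ does not assign $X$. Either $T$ contains a rule of $A$, or $T=mcs(\mathrm{MRI}(S),X)$. In both cases $T$ is normalized. So the factor is nonnegative, and it is zero if $S_X=\bot$.

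Thus $P^A$ is a probability distribution on the ordinary complete states. By (4), the probability of any property of a state equals the $\mu$-mass of the seed tuples whose solution has that property.

For an inference $I$, we have

$$st(I)\subseteq\mathbf S\iff r_{\mathrm{var}(R)}=R\ \text{ for all }R\in I.\tag{5}$$

Indeed, if $st(I)\subseteq\mathbf S$, then $I\subseteq\mathrm{MRI}(\mathbf S)$. Every rule of $I$ is then triggered, and (3) applies. Conversely, assume the right side and follow the order of $I$. Each rule in turn has its antecedent in $cl(\mathbf S)$, so it is triggered, and (3) puts its consequent in $cl(\mathbf S)$. Taking masses in (5) gives $P^A(st(I))=w(I)$.

Suppose now that (5) holds. By (†), $\mathrm{MRI}(\mathbf S)\ne I$ exactly when some rule in some $mcs(I,X)$ has its consequent in $\mathbf S$. All these rules are triggered. By (3), this happens exactly when $r_X\in mcs(I,X)$ for some $X$ not assigned by $I$. Hence

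$$\mu(\mathrm{MRI}(\mathbf S)=I)=w(I)\prod_{X\notin\mathrm{span}(st(I))}\bigl(1-W(mcs(I,X))\bigr)=w_D(I).$$

This is consistency.

*Proof of (b) and (c).* Let $R,B,X$ be as in Lemma 4, and fix the seeds of all variables except $X$. For every seed of $X$, the solution $\mathbf S$ is one of the states $S^x$ with $x\in D(X)\cup\{\bot\}$. By Lemma 4, whether $B\subseteq\mathbf S$ does not depend on the seed of $X$.

If $B\subseteq\mathbf S$, then $R$ is triggered, because $R\in A$ and $\mathrm{ant}(R)\subseteq B$. By (3), $\mathrm{cons}(R)\in\mathbf S$ then holds exactly when $r_X=R$, and these seeds have total mass $w(R)$. Summing first over the seed of $X$, and then over the other seeds, gives

$$P^A(B\cup\{\mathrm{cons}(R)\})=w(R)\,P^A(B).\qquad\square$$
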